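# A SHORT PROOF OF LIPSCHITZ STABILITY FOR QUASI-EQUILIBRIUM PROBLEMS UNDER STRONG MONOTONICITY OF ORDER ONE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the theorem of Ait Mansour, Bahraoui and El Bekkali on the dependence of approximate and exact quasi-equilibria on a parameter. The bifunction is assumed to be coercive, nonnegative on the diagonal, strongly monotone of order one, and quasiconvex and Lipschitz in its second variable, with a closedness property in the first. The constraint map is Lipschitz with constant less than one. We show that these assumptions force the convex domain to be an interval, whatever the ambient normed space. The implicit selection map is then the projection of one point onto the moving constraint, and the theorem follows from Banach's contraction principle. The resulting estimate improves the original one and has the best possible constant.

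**Keywords.** Quasi-equilibrium problems; Approximate solutions; Implicit selection map; Strong monotonicity; Parametric perturbation.

## 1. INTRODUCTION

Let $C$ be a nonempty closed convex subset of a real normed space $X$, and let $f:C\times C\to\mathbb R$. For each $\lambda$ in a subset $V$ of another normed space, let $K_\lambda:C\rightrightarrows C$ have nonempty closed convex values. The parametric quasi-equilibrium problem asks for a point $u\in K_\lambda(u)$ satisfying

$$\mathrm{QEP}(f,K_\lambda(\cdot))\qquad f(u,y)\ge 0,\quad\forall y\in K_\lambda(u).$$

A constant constraint $D$ gives the equilibrium problem $\mathrm{EP}(f,D)$ of Blum and Oettli [1].

Lipschitz dependence of solutions on parameters was proved by Yen [2] for variational inequalities with polyhedral constraints. Ait Mansour and Riahi [3] obtained Hölder and Lipschitz estimates for strongly monotone equilibrium problems. Ait Mansour, Bahraoui and El Bekkali [4] then treated quasi-equilibrium problems. Their main result [4, Theorem 6.2] states that, under assumptions recalled in Section 2, the sets $\varepsilon\text{-SQ}(\lambda)$ of $\varepsilon$-approximate solutions are nonempty for $\varepsilon>0$ and satisfy

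$$h\big(\varepsilon\text{-SQ}(\lambda),\varepsilon\text{-SQ}(\lambda')\big)\le\frac{\varepsilon+k\|\lambda-\lambda'\|}{1-k},\qquad\text{provided } k:=\frac{2RL}{m}<1.\tag{1.1}$$

Here $h$ is the Hausdorff distance, $m$ is the monotonicity constant of $f$, and $R$ and $L$ are Lipschitz constants of $f(x,\cdot)$ and $K$. When $C$ is compact or $X$ is complete, they deduce [4, Theorem 6.4] that the sets $\mathrm{SQ}(\lambda)$ of exact solutions are nonempty and

$$h\big(\mathrm{SQ}(\lambda),\mathrm{SQ}(\lambda')\big)\le\frac{\|\lambda-\lambda'\|}{1-k}.\tag{1.2}$$

The proof in [4], which is the only one known to us, combines an existence theorem for equilibria [5, Theorem 5.39], the sensitivity theorem [3, Theorem 2.2.1], and an approximate version [6] of Lim's lemma [7]. Exact solutions require a further set-convergence argument, or the results of Nadler [8] and Lim.

The proof below uses none of these results. Its tools are the separation of a point from an open convex set in the plane, the connectedness of an interval, and Banach's principle on an interval. The new observation is that the hypotheses of [4] *imply* that $C$ lies on a line. The auxiliary equilibrium problems can therefore be solved by a formula, and approximate and exact solutions can be treated together. We also find that, in (1.1), the term $\varepsilon$ can be deleted, $k$ can be replaced by $L$, and the condition $k<1$ is then unnecessary.

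Section 2 fixes the notation and assumptions. Section 3 computes the implicit selection map. Section 4 proves the stability theorem and closes with an example and remarks.

## 2. PRELIMINARIES

We write $d(x,A)$ for the distance from a point to a set, and

$$h(A,B)=\max\Big\{\sup_{a\in A}d(a,B),\ \sup_{b\in B}d(b,A)\Big\}.$$

The solution set of $\mathrm{EP}(f,D)$ and the *implicit selection map* are

$$S(f,D)=\{x\in D: f(x,y)\ge0,\ \forall y\in D\},\qquad S_\lambda(u)=S(f,K_\lambda(u)).$$

Thus $\mathrm{SQ}(\lambda)=\{u\in C:u\in S_\lambda(u)\}$. The following restates [4, Definition 4.1], with $\varepsilon=0$ also allowed.

**Definition 2.1.** For $\varepsilon\ge0$, the set of *$\varepsilon$-approximate solutions* of $\mathrm{QEP}(f,K_\lambda(\cdot))$ is

$$\varepsilon\text{-SQ}(\lambda)=\{u\in C: d(u,S_\lambda(u))\le\varepsilon\}.$$

We use the following assumptions, in which $m,R>0$ and $0<L<1$.

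- $(A_1)$ For every $x\in C$, $f(x,x)\ge0$ and $f(x,\cdot)$ is quasiconvex.
- $(A_2)$ $f(x,y)+f(y,x)\le-m\|x-y\|$ for all $x,y\in C$.
- $(A_3)$ $|f(x,y)-f(x,y')|\le R\|y-y'\|$ for all $x,y,y'\in C$.
- $(A_4)$ For every $y\in C$, the set $\{x\in C:f(x,y)\ge0\}$ is closed.
- $(A_5)$ There is a compact set $W\subset C$ such that each $x\in C\setminus W$ satisfies $f(y,x)>0$ for some $y\in W$.
- $(A_6)$ $h(K_\lambda(u),K_{\lambda'}(v))\le L(\|\lambda-\lambda'\|+\|u-v\|)$ for all $u,v\in C$ and $\lambda,\lambda'\in V$.

**Remark 2.1.** All six hold under the hypotheses of [4, Theorem 6.2], with $V$ the neighborhood of the reference parameter used there. In the labels of [4]:

- $(A_1)$ consists of $(\mathbb H_1)$ and condition (iii) of Lemma 3.1.
- $(A_2)$ and $(A_3)$ are $(H_1)$ and $(H_2)$ of Section 6.
- $(A_4)$ follows from $h_2)$, and $(A_6)$ follows from $(\tilde H_0)$.
- $(A_5)$ covers both alternatives allowed there: the coercivity condition $(\mathbb H_4)$, and compactness of $C$ (take $W=C$).

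The upper sign property, also assumed in [4], will not be needed.

For a nonempty closed interval $D\subset\mathbb R$, possibly unbounded or a single point, let $P_D(a)$ be the point of $D$ nearest to $a$. The map $P_D$ is nonexpansive. For two such intervals we also have

$$|P_D(a)-P_{D'}(a)|\le h(D,D').\tag{2.1}$$

Indeed, suppose that $s=P_D(a)<s'=P_{D'}(a)$. If $s<a$, then $s=\max D$ and $s'-s=d(s',D)$. Otherwise $s'>a$, so $s'=\min D'$ and $s'-s=d(s,D')$.

## 3. THE IMPLICIT SELECTION MAP

We first determine the shape of $C$. In a plane, each point $x$ lies on a line along which $f(x,\cdot)\ge0$. Following these lines with rapidly decreasing steps produces two points, each almost on the line of the other, and this contradicts $(A_2)$.

**Lemma 3.1.** *If $(A_1)$–$(A_3)$ hold, then $C$ is contained in a line.*

*Proof.* Otherwise $C$ contains a nondegenerate triangle, and hence a disc

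$$U=\{x_1+w: w\in E,\ \|w\|<r\},$$

where $E\subset X$ is a two-dimensional subspace and $r>0$. Let $x\in U$. By $(A_1)$ and $(A_3)$, the set $\{y\in U:f(x,y)<0\}$ is convex, is open in the plane $x_1+E$, and does not contain $x$. Some line through $x$ in this plane therefore misses it. So there is a unit vector $v(x)\in E$ such that

$$f(x,x+tv(x))\ge0\quad\text{whenever } t\in\mathbb R \text{ and } x+tv(x)\in U.\tag{3.1}$$

Fix $0<\delta<\min\{1/2,r/3\}$ and define $x_{n+1}=x_n+\delta^n v(x_n)$ for $n\ge1$. These points stay within $2\delta$ of $x_1$, so they lie in $U$. Since the unit sphere of $E$ is compact, there are $i<j$ with $\|v(x_i)-v(x_j)\|\le\delta$.

Put $t=\delta^i$ and $z=x_j-tv(x_j)$. Then $z\in U$, because $\|z-x_1\|\le3\delta$. Moreover,

$$\|x_j-x_{i+1}\|\le\sum_{n>i}\delta^n\le2\delta t,\qquad
\|z-x_i\|=\big\|x_j-x_{i+1}+t\big(v(x_i)-v(x_j)\big)\big\|\le3\delta t.$$

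The first inequality also gives $\|x_j-x_i\|\ge(1-2\delta)t$. By (3.1), both $f(x_i,x_{i+1})$ and $f(x_j,z)$ are nonnegative. Hence $(A_2)$ and $(A_3)$ yield

$$m(1-2\delta)t\le\big[f(x_i,x_{i+1})-f(x_i,x_j)\big]+\big[f(x_j,z)-f(x_j,x_i)\big]\le5R\delta t.$$

Thus $m(1-2\delta)\le5R\delta$, which is false for small $\delta$. $\square$

A line in $X$ is affinely isometric to $\mathbb R$. From now on we therefore identify $C$ with a closed interval of $\mathbb R$.

**Lemma 3.2.** *If $(A_1)$–$(A_5)$ hold, then there is $p\in C$ such that $S(f,D)=\{P_D(p)\}$ for every nonempty closed convex set $D\subset C$.*

*Proof.* Set

$$C_-=\{x\in C:f(x,y)\ge0\text{ for all }y\in C\text{ with }y\le x\},$$

$$C_+=\{x\in C:f(x,y)\ge0\text{ for all }y\in C\text{ with }y\ge x\}.$$

These sets cover $C$, since $(A_1)$ prevents $f(x,\cdot)$ from taking negative values on both sides of $x$.

They are closed. Indeed, let $x_n\in C_-$ tend to $x$, and let $y\in C$ with $y<x$. Then $f(x_n,y)\ge0$ for large $n$, so $f(x,y)\ge0$ by $(A_4)$. Since also $f(x,x)\ge0$, we get $x\in C_-$. The case of $C_+$ is symmetric.

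They are nonempty. If $C$ has a greatest element, it belongs to $C_+$. If not, choose $x\in C$ greater than every point of $W$. By $(A_5)$, there is $y<x$ with $f(y,x)>0$. Then $f(x,y)<0$ by $(A_2)$, so $x\in C\setminus C_-\subset C_+$. Symmetrically, $C_-\ne\emptyset$.

As $C$ is connected, there is $p\in C_-\cap C_+$, that is, $f(p,\cdot)\ge0$ on $C$. By $(A_2)$, $f(x,p)<0$ for all $x\neq p$. Consequently, the points of $C$ to the right of $p$ lie in $C_+$, and those to the left lie in $C_-$.

Now let $s=P_D(p)$. Either $s=p$, or $s=\min D>p$, or $s=\max D<p$. In each case $f(s,\cdot)\ge0$ on $D$. Any solution $s'\in S(f,D)$ satisfies $0\le f(s,s')+f(s',s)\le-m|s-s'|$, so $s'=s$. $\square$

## 4. SENSITIVITY ANALYSIS OF THE PARAMETRIC PROBLEM

**Theorem 4.1.** *Assume $(A_1)$–$(A_6)$. For each $\lambda\in V$, problem $\mathrm{QEP}(f,K_\lambda(\cdot))$ has exactly one solution. In particular, $\varepsilon\text{-SQ}(\lambda)\neq\emptyset$ for every $\varepsilon\ge0$. Moreover, for all $\lambda,\lambda'\in V$ and $\varepsilon,\varepsilon'\ge0$,*

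$$h\big(\varepsilon\text{-SQ}(\lambda),\varepsilon'\text{-SQ}(\lambda')\big)\le\frac{|\varepsilon-\varepsilon'|+L\|\lambda-\lambda'\|}{1-L}.\tag{4.1}$$

*Proof.* By Lemma 3.2, $S_\lambda$ is the single-valued map $u\mapsto P_{K_\lambda(u)}(p)$. Thus (2.1) and $(A_6)$ give

$$|S_\lambda(u)-S_{\lambda'}(v)|\le L\big(\|\lambda-\lambda'\|+|u-v|\big).\tag{4.2}$$

So $S_\lambda$ is a contraction of the closed interval $C$, and Banach's principle proves the first assertion.

Let $u\in\varepsilon\text{-SQ}(\lambda)$ and put $e=u-S_\lambda(u)$. Since $|e|\le\varepsilon$, we can choose $e'$ with $|e'|\le\varepsilon'$ and $|e-e'|\le|\varepsilon-\varepsilon'|$. The map $w\mapsto P_C(S_{\lambda'}(w)+e')$ is also a contraction of $C$. Let $v$ be its fixed point. As $P_C$ is nonexpansive and fixes $S_{\lambda'}(v)$, we have $|v-S_{\lambda'}(v)|\le|e'|$. Hence $v\in\varepsilon'\text{-SQ}(\lambda')$. Since $u=P_C(S_\lambda(u)+e)$, inequality (4.2) gives

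$$|u-v|\le|\varepsilon-\varepsilon'|+L\|\lambda-\lambda'\|+L|u-v|.$$

Therefore $d(u,\varepsilon'\text{-SQ}(\lambda'))$ is at most the right side of (4.1). Exchanging $(\varepsilon,\lambda)$ and $(\varepsilon',\lambda')$ finishes the proof. $\square$

In view of Remark 2.1, the next statement contains [4, Theorems 6.2 and 6.4].

**Corollary 4.1.** *Assume $(A_1)$–$(A_6)$ and $k=2RL/m<1$. Then, for all $\varepsilon>0$ and $\lambda,\lambda'\in V$, the sets $\varepsilon\text{-SQ}(\lambda)$ and $\mathrm{SQ}(\lambda)$ are nonempty, and (1.1) and (1.2) hold.*

*Proof.* Nonemptiness is part of Theorem 4.1, and the estimates are trivial if $C$ is a single point. Otherwise take $x\ne y$ in $C$. By $(A_1)$–$(A_3)$,

$$m\|x-y\|\le[f(x,x)-f(x,y)]+[f(y,y)-f(y,x)]\le2R\|x-y\|.$$

Hence $L\le k<1$, and so $L/(1-L)\le k/(1-k)$. Now (4.1) with $\varepsilon'=\varepsilon$ gives (1.1). With $\varepsilon'=\varepsilon=0$ it gives (1.2), because $S_\lambda$ is single-valued and thus $0\text{-SQ}(\lambda)=\mathrm{SQ}(\lambda)$. $\square$

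**Example 4.1.** Estimate (4.1) is sharp for every $L\in(0,1)$. Take $C=[0,\infty)$, $V=(0,\infty)$ and

$$f(x,y)=\min\{y-x,\,2(y-x)\},\qquad K_\lambda(u)=[L(u+\lambda),\infty).$$

Then $(A_1)$–$(A_6)$ hold with $m=1$, $R=2$ and $W=\{0\}$. We have $S_\lambda(u)=L(u+\lambda)$, so

$$\varepsilon\text{-SQ}(\lambda)=C\cap\left[\frac{L\lambda-\varepsilon}{1-L},\frac{L\lambda+\varepsilon}{1-L}\right].$$

Comparing right endpoints shows that (4.1) is an equality when $\lambda\ge\lambda'$ and $\varepsilon\ge\varepsilon'$.

**Remark 4.1.** The results on quasi-variational inequalities [4, Theorems 6.3 and 6.5] concern an operator $T:C\rightrightarrows X^*$ with nonempty values, bounded by $R$, such that

$$\langle y^*-x^*,y-x\rangle\ge m\|y-x\|,\qquad\forall x^*\in T(x),\ y^*\in T(y).$$

Divide a segment $[x,y]\subset C$ into $n$ equal parts and choose one element of $T$ at each division point. Adding the inequalities for consecutive points gives $nm\|y-x\|\le2R\|y-x\|$ for every $n$. Thus $C$ is a single point, and those two results are immediate.

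**Remark 4.2.** We have not found Lemma 3.1 in the literature. It relies on the exponent one in $(A_2)$, which is the hypothesis made in [4]. We claim nothing under the usual strong monotonicity condition with $\|x-y\|^2$. Several steps above are familiar:

- The last inequality in the proof of Lemma 3.1 combines monotonicity and Lipschitz continuity in the standard way, as in [3].
- The connectedness argument in Lemma 3.2 is the one-dimensional case of the Knaster–Kuratowski–Mazurkiewicz argument behind Fan's inequality [9].
- The description of approximate solutions through $S_\lambda$ comes from [4]. The comparison of $u$ and $v$ in Theorem 4.1 is the classical stability estimate for contractions, whose set-valued form is Lim's lemma [7].
- The subdivision in Remark 4.1 is the usual argument that a modulus of uniform monotonicity is $O(t^2)$ near zero.

## REFERENCES

[1] E. Blum, W. Oettli, From optimization and variational inequalities to equilibrium problems, Math. Student 63 (1994), 123-145.

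[2] N.D. Yen, Lipschitz continuity of solutions of variational inequalities with a parametric polyhedral constraint, Math. Oper. Res. 20 (1995), 695-707.

[3] M. Ait Mansour, H. Riahi, Sensitivity analysis for abstract equilibrium problems, J. Math. Anal. Appl. 306 (2005), 684-691.

[4] M. Ait Mansour, M.A. Bahraoui, A. El Bekkali, Approximate solutions of quasi-equilibrium problems: Lipschitz dependence of solutions on parameters, J. Appl. Numer. Optim. 3 (2021), 297-314.

[5] M. Ait Mansour, R.-A. Elakri, M. Laghdir, Equilibrium and quasi-equilibrium problems under $\phi$-quasimonotonicity and $\phi$-quasiconvexity: Existence and stability, Minimax Theory Appl. 2 (2017), 175-229.

[6] M. Ait Mansour, M.A. Bahraoui, A. El Bekkali, A global approximate contraction mapping principle in non-complete metric spaces, J. Nonlinear Var. Anal. 4 (2020), 153-157.

[7] T.C. Lim, On fixed-point stability for set-valued contractive mappings with applications to generalized differential equations, J. Math. Anal. Appl. 110 (1985), 436-441.

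[8] S.B. Nadler, Multivalued contraction mappings, Pacific J. Math. 30 (1969), 475-488.

[9] K. Fan, A minimax inequality and applications, In: O. Shisha (ed.), Inequalities III, pp. 103-113, Academic Press, New York, 1972.
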